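# Limits of transitive inference in fixed representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear readout from a fixed representation can infer an order from its adjacent pairs. For the exchangeable representations solved by Lippl et al., however, a fixed capacity for memorizing non-transitive relations makes test margins exponentially small in the interior of a long list. We determine how much other representations can improve on this. We consider bounded but otherwise arbitrary features, squared error, and a uniformly random hierarchy of $n$ items. First, to beat chance by a constant under decision noise, gradient flow needs time of order $n^2$, and norm minimization needs the smallest kernel eigenvalue $\alpha$ on cyclic relations to be at most of order $n^{-2}$. Both statements hold, and are tight, up to logarithmic factors. Second, in the limit of long lists, the best possible mean margin decays at exactly the rate $\operatorname{arccosh}(1/(1-\alpha))$ in the distance of the test items from each other and from the ends. Finally, the tradeoff disappears if memorization is measured by weight norm alone. We construct a representation that fits every relation at nearly the worst-case cost of a lookup table, and whose minimal norm readout generalizes transitively with constant average margin. Such a representation must break left–right symmetry.

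## 1 Introduction

Some relations can be extended by a rule, while others have to be remembered case by case. A learner does not know in advance which kind it faces, so a useful representation should support both. Two classical tasks isolate these demands. In **transitive inference** (TI), subjects learn $A>B$, $B>C$, and so on, and are tested on non-adjacent items. In **transverse patterning**, one further premise closes the list into a cycle.

Lippl, Kay, Jensen, Ferrera and Abbott [1] solved TI for *exchangeable* representations, in which the similarity of two trials depends only on whether they are identical, overlapping or distinct. Behavior then depends on a single conjunctivity factor $\alpha$. They pointed to a possible tradeoff: small $\alpha$ favors TI, while large $\alpha$ favors transverse patterning. Their solution shows that this tradeoff is steep, since the learned ranks decay exponentially away from the ends of the list.

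Later work has extended the theory to other compositional tasks [2] and to orders with exceptions [3], again for kernels that depend only on overlap. Learning times have been derived for particular additive embeddings [4]. These analyses leave open whether a better representation could escape the tradeoff. The usual lower bounds for kernel methods [e.g. 5] do not answer this question, because a $2n$-dimensional representation does solve TI. Nor do optimization lower bounds based on tridiagonal matrices [6], because a general representation can couple every premise to every other.

Here we remove the exchangeability assumption. We prove that, for a random hierarchy and squared error, no bounded fixed representation improves by more than logarithmic factors on the list lengths that exchangeable ones can handle, at given conditioning or training time. On long lists, the decay rate found in [1] is exactly optimal for the mean margin. We then show that an exponential improvement is possible if only the weight norm is constrained.

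## 2 Model setup

There are $n\ge3$ items. A representation assigns a finite-dimensional vector $g(a,b)$ to each ordered pair of distinct items, and the model outputs $f(a,b)=\langle w,g(a,b)\rangle$. Throughout, we fix the scale by requiring

$$\|G_{ab}\|_{\rm op}\le1,\qquad G_{ab}:=\big[\,g(a,b)\;\;g(b,a)\,\big].\tag{1}$$

Every representation satisfies this after rescaling.

A **link** $a\to b$ consists of two training cases, with targets $f(a,b)=1$ and $f(b,a)=-1$. The hierarchy $\pi_1>\dots>\pi_n$ is uniformly random and independent of $g$. The model is trained on the links $\pi_p\to\pi_{p+1}$. Let $\Phi$ have the training features as its columns, let $y$ contain the targets, and put $A=\Phi\Phi^\top$ and $K=\Phi^\top\Phi$. **Gradient flow** solves $\dot w=\Phi y-Aw$ from $w(0)=0$. Its limit as $t\to\infty$ is **norm minimization**.

For $j\ge i+2$, the test margin is $M_{ij}:=f(\pi_i,\pi_j)$, and the **gap** of the pair is

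$$k:=\min\{i,\;j-i,\;n+1-j\}.$$

Reversing the hierarchy negates $f$. The margin $-f(\pi_j,\pi_i)$ for the other presentation order therefore has the law of $M_{n+1-j,\,n+1-i}$, which has the same gap.

Accuracy is $\mathrm{Acc}_{ij}:=\Pr(M_{ij}+\sigma\xi>0)$. Here $\sigma\in(0,1]$, and the decision noise $\xi$ is independent and symmetric, with density at most one. This covers standard Gaussian and logistic noise.

The **conjunctivity floor** $\alpha(g)\in[0,1]$ is the smallest eigenvalue of the training Gram matrix, minimized over all cycles of links through the $n$ items. It measures how well conditioned transverse patterning is. In particular, $K\succeq\alpha(g)I$ for every hierarchy.

Up to scale and a constant unit, the exchangeable representations of [1] are

$$g_\alpha(a,b)=\sqrt{\tfrac{1-\alpha}{2}}\,(e_a+e_b')+\sqrt\alpha\,e_{ab},$$

where all the vectors $e_a,e'_b,e_{ab}$ are orthonormal. They satisfy (1). They also satisfy $\alpha(g_\alpha)=\alpha$, because their item-wise parts cancel when summed with the target signs around a cycle. For $0<\alpha<1$, norm minimization gives $M_{ij}=r_i-r_j$, where [1, Eq. (2)]

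$$r_i=\frac{\sinh((\frac{n+1}2-i)\lambda)}{2\sinh\frac\lambda2\,\cosh\frac{n\lambda}2},\qquad r_i-r_{i+1}=\frac{\cosh((\frac n2-i)\lambda)}{\cosh\frac{n\lambda}2},\qquad\lambda=\operatorname{arccosh}\frac1{1-\alpha}.\tag{2}$$

Ridge regression needs no separate treatment. On test cases, the readout $(A+\mu I)^{-1}\Phi y$ agrees with norm minimization for $(g(a,b)\oplus\sqrt\mu\,e_{ab})/\sqrt{1+\mu}$. This representation satisfies (1) and has floor $(\alpha(g)+\mu)/(1+\mu)$.

Below, $C$ and $c$ are positive universal constants, and $C_\alpha$ depends only on $\alpha$.

## 3 Results

### 3.1 Every fixed representation needs nearly quadratic training time

**Theorem 1.** *Let $g$ satisfy (1), let $(i,j)$ be a test pair with gap $k$, and put $L=\log(n/\sigma)$.*

*(a) Gradient flow at any time $t\ge1$ satisfies*

$$|\mathbb E M_{ij}|\le Cnt^2\exp\Big(-\frac{ck^2}{t+k}\Big),\qquad \big|\mathrm{Acc}_{ij}-\tfrac12\big|\le C\Big(\frac{L^3(t+L)}{k^2}\Big)^{1/4}.$$

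*(b) Let $\alpha\in(0,1]$. Suppose that the nonzero eigenvalues of $K$ are at least $\alpha$ for every hierarchy, as holds when $\alpha(g)\ge\alpha$. Then norm minimization satisfies*

$$|\mathbb E M_{ij}|\le \frac{Cn^3}{\alpha}\,e^{-ck\sqrt\alpha},\qquad \big|\mathrm{Acc}_{ij}-\tfrac12\big|\le \frac{CL}{(k\sqrt\alpha)^{1/2}}.$$

The proof is in Appendix S1.2. We rewire the hierarchy so that the correct response is the parity of about $k/2$ switches. We then show that, once half of the switches are suitably revealed, the model output is close to a low-degree polynomial in the others.

At most $3n$ pairs have any given gap. The accuracy bounds therefore also hold for the average over all test pairs, with $n$ in place of $k$. At fixed $\sigma$, beating chance by a constant requires

$$t=\Omega(n^2/\log^3n)\quad\text{for gradient flow},\qquad\alpha(g)=O(\log^4n/n^2)\quad\text{for norm minimization}.$$

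Both powers of $n$ are attained. For $\alpha=n^{-2}$, Eq. (2) gives $\lambda\le2/n$ and hence $M_{ij}\ge(j-i)/\cosh1$. For gradient flow with $g_0$, the residuals decay at rate at least $1-\cos(\pi/n)\ge2/n^2$ [1, Appendix S1.4.3]. Hence $M_{ij}\ge j-i-ne^{-2t/n^2}$.

Some decision noise is necessary for an accuracy bound, because the margins in (2) are always positive. The theorem allows this noise to be polynomially small in $n$.

### 3.2 On long lists, the exchangeable decay rate is optimal

We next identify the exact exponent. Let $M^*_{ij}(n,\alpha)$ be the supremum of $\mathbb EM_{ij}$ under norm minimization, over all representations that satisfy (1) and $\alpha(g)\ge\alpha$.

**Theorem 2.** *Let $0<\alpha<1$ and $\lambda=\operatorname{arccosh}\frac1{1-\alpha}$. For every $n$ and every pair with gap $k\ge4$,*

$$\frac{e^{-\lambda k}}{22k}\;\le\;M^*_{ij}(n,\alpha)\;\le\;C_\alpha\Big(\sqrt k\,e^{-\lambda k}+\frac{k^3}{\sqrt n}\Big).$$

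Thus, when first $n$ and then $k$ tend to infinity, the best mean margin is $e^{-(\lambda+o(1))k}$. The proof is in Appendices S1.3 and S1.4.

The reason for this rate is that a long list absorbs any feature shared by many unrelated premises. What remains of the kernel on a short stretch is nearly tridiagonal, so its spectrum is nearly confined to $[\alpha,2-\alpha]$. The rate at which polynomials approximate $1/x$ on this interval is $\lambda$.

Exchangeable representations attain the rate when the gap is the distance to an end. They can be improved for nearby items in the middle of a long list, where their margin tends to zero as $n$ grows. There we obtain a mean margin bounded below independently of $n$ by coding a few items purely conjunctively. These items act as additional list ends.

### 3.3 A left–right asymmetry removes the tradeoff in weight norm

Weight norm offers a second measure of the ability to memorize. We say that $g$ **memorizes at cost $B$** if every set of $m$ links, with at most one link per pair of items, can be fitted exactly with $\|w\|^2\le Bm$.

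By (1), $B\ge2$, and the lookup table $g_1$ attains this value. The optimal cost for $g_\alpha$ is $2/\alpha$, attained on transverse patterning. Among exchangeable representations, bounded cost therefore forces exponentially small margins on most pairs. This is false for general representations.

**Theorem 3.** *Let $0<\alpha<1$ and $n\ge3$, and consider norm minimization for representations satisfying (1).*

*(a) There is a representation that memorizes at cost $2/\alpha$ and, for every hierarchy and both presentation orders, gives each test pair a margin of at least*

$$\frac{1-\alpha}{17}\cdot\frac{j-i}{n}.$$

*(b) For any representation that memorizes at cost $2/\alpha$, the expected margin averaged over all ordered pairs is at most $\sqrt{2/\alpha}$.*

*(c) If such a representation is left–right symmetric, meaning that $\langle g(a,b),g(a',b')\rangle=\langle g(b,a),g(b',a')\rangle$ for all pairs, then*

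$$|\mathbb EM_{ij}|\le Cn^4\alpha^{-1}e^{-ck\sqrt{\alpha/n}}.$$

The proof is in Appendix S1.5. The average margin in (a) is at least $(1-\alpha)/51$, so by (b) its order in $n$ is optimal. By (c), symmetric representations have mean margin at most $e^{-\Omega(\sqrt n)}$ when $\alpha$ is fixed and $k$ is proportional to $n$.

In the construction, the two presentations of a pair share a conjunctive unit, with gains that differ by order $1/n$. That unit fits almost all of the target. It leaves a discrepancy of order $1/n$, which is small enough for a ranking system to absorb cheaply along the whole list.

## 4 Discussion

The conjunctivity factor of [1] plays two roles: it sets the conditioning of the learning problem, and it sets the norm needed for memorization. Without exchangeability these roles separate. Good conditioning limits TI for every bounded fixed representation, whereas cheap memorization does not. The construction in Theorem 3 still obeys Theorem 1. Its advantage therefore needs long training and is destroyed by a fixed ridge penalty.

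The lower bounds do not depend on the dimension or origin of the features. They cover neural tangent features and frozen pretrained networks, provided the hierarchy is assigned independently of them. They do not cover representation learning or other losses. The exact exponent in Theorem 2 is proved only for lists that are long relative to the gap. When $k$ is proportional to $n$, Theorem 1 gives exponential decay with an unoptimized constant.

## S1 Mathematical companion

### S1.1 Rewiring a hierarchy

Reductions from parity to connectivity through switches go back to Minsky and Papert [7]. Three interwoven strands were used for a cycle task by Abbe et al. [8]. We adapt these ideas to the training set.

Let $d_0+d_1+d_2=n+1$ and $k=\min_s d_s\ge2$. Put $a=\pi_{d_0}$ and $b=\pi_{d_0+d_1}$. Close the list into a cycle through a dummy item, whose links have zero features. Let $v_0$ be the dummy, $v_1=a$ and $v_2=b$. These vertices cut the cycle into three arcs

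$$v_s=p_{s,0}\to p_{s,1}\to\dots\to p_{s,d_s}=v_{s+1},\qquad s\in\mathbb Z_3.$$

Given permutations $\tau_1,\dots,\tau_k$ of $\mathbb Z_3$, replace the three links in **layer** $l$ by $p_{s,l-1}\to p_{\tau_l(s),l}$. Write $\tau=\tau_k\cdots\tau_1$. The walk from $v_s$ now reaches $v_{\tau(s)+1}$ after $d_{\tau(s)}$ steps, and the three walks cover all vertices. We use two cases.

- If $\tau=\mathrm{id}$, the result is a hierarchy with $a$ and $b$ in their original positions.
- If $\tau=\gamma$, where $\gamma(s)=s+1$, the result is a hierarchy with $b$ in position $d_1$ and $a$ in position $d_1+d_0$.

For fixed $(\tau_l)$, the new hierarchy is a fixed rearrangement of the positions of $\pi$, so it is uniformly distributed. Let $F$ be the output $f(a,b)$ after training on it.

**Lemma S1.1.** *Let $\psi$ be odd. Let $\mathbb E_0$ and $\mathbb E_1$ average over $\pi$ and over an independent random sequence $(\tau_l)$ with product $\mathrm{id}$ and $\gamma$, respectively. Suppose that $|\mathbb E_0\psi(F)-\mathbb E_1\psi(F)|\le\varepsilon$ for every triple with minimum $k$. Then $|\mathbb E\psi(M_{ij})|\le3\varepsilon/2$ for every pair with gap $k$.*

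*Proof.* Put $\Psi(d_0,d_1,d_2)=\mathbb E\psi(M_{d_0,d_0+d_1})=\mathbb E_0\psi(F)$. In the case $\tau=\gamma$, reverse the new hierarchy. This negates $F$ and places $a,b$ at positions $d_2,d_2+d_0$. Hence $\mathbb E_1\psi(F)=-\Psi(d_2,d_0,d_1)$.

Let $\Psi_1,\Psi_2,\Psi_3$ be the values of $\Psi$ at the three cyclic shifts of the triple. Each pairwise sum has magnitude at most $\varepsilon$, and $2\Psi_1=(\Psi_1+\Psi_2)-(\Psi_2+\Psi_3)+(\Psi_3+\Psi_1)$. □

### S1.2 Training time and conditioning

We use the bounds

$$\|y\|\le\sqrt{2n},\qquad\|\Phi y\|\le\sqrt2\,n,\qquad\|w(t)\|\le2nt.\tag{S1}$$

They make Theorem 1(a) trivial for $k<4$, so assume $k\ge4$ and put $m=\lfloor k/2\rfloor$.

The transpositions $\phi(s)=-s$ and $\phi'(s)=1-s$ satisfy $\phi'\phi=\gamma$. For $x\in\{0,1\}^m$, set $\tau_l=\phi^{x_l}$ and $\tau_{m+l}=(\phi')^{x_l}$, and leave any remaining layer unchanged. Then $\tau=\mathrm{id}$ for even $\sum x_l$, and $\tau=\gamma$ for odd $\sum x_l$. With $x$ uniform and $\chi(x)=(-1)^{\sum x_l}$,

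$$\mathbb E_0\psi(F)-\mathbb E_1\psi(F)=2\,\mathbb E[\chi\,\psi(F)].\tag{S2}$$

Fix $\pi$. Each bit controls four links, so

$$A_x=A_{\rm fix}+\sum_{l=1}^m A_l(x_l),$$

where each $A_l(x_l)$ is a sum of eight matrices $vv^\top$ with $\|v\|\le1$. We call the sixteen vectors associated with a bit its *candidates*. The vector $\Phi_xy$ is also affine in $x$.

#### S1.2.1 Revealing half of the switches controls the rest

The variable part of $A_x$ can have norm of order $k$. We control it with an adaptive version of the barrier argument of [9]. For a set $U$ of unrevealed bits, write

$$W=\sum_{l\in U}\big(A_l(0)+A_l(1)\big),\qquad A_{\rm rev}=A_{\rm fix}+\sum_{l\notin U}A_l(x_l).$$

**Lemma S1.2.** *One can adaptively reveal $q=\lfloor m/2\rfloor$ bits so that, with probability at least $1-e^{-k/72}$,*

$$W\preceq576\,(I+A_{\rm rev}).\tag{S3}$$

*Proof.* Let $N=16m$ and $\delta=1/(3N)$. Starting from $\theta=0$, we maintain

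$$P:=I+A_{\rm rev}-\theta W\succ0,\qquad\operatorname{tr}(WP^{-1})\le N.$$

This holds initially because $\operatorname{tr}W\le N$.

The invariant gives $W\preceq NP$, so $P':=P-\delta W\succeq\frac23P$. Put $S=\operatorname{tr}(WP'^{-1}WP'^{-1})$. Since $P^{-1}\preceq P'^{-1}$,

$$\operatorname{tr}(WP'^{-1})-\operatorname{tr}(WP^{-1})=\delta\operatorname{tr}(WP'^{-1}WP^{-1})\le\delta S.$$

By the Sherman–Morrison formula, adding $vv^\top$ to $P'$ lowers $\operatorname{tr}(WP'^{-1})$ by

$$\frac{v^\top P'^{-1}WP'^{-1}v}{1+v^\top P'^{-1}v}.$$

Over the candidates of the unrevealed bits, the numerators sum to $S$ and the denominators sum to at most $N+\frac32N$. Some candidate $v$ therefore has ratio at least $\delta S$. Reveal its bit.

With probability $\frac12$, the bit takes the value to which $v$ belongs. In that case, increase $\theta$ by $\delta$; the new $P$ dominates $P'+vv^\top$. Otherwise keep $\theta$; the new $P$ dominates the old one. In both cases $W$ decreases, so the invariant persists.

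By Hoeffding's inequality, at least $q/4$ increases occur with probability at least $1-e^{-q/8}$. Since $q\ge m/3\ge k/9$, we then have $\theta\ge1/576$, and $P\succ0$ gives (S3). □

Conditionally on the revealed bits, the remaining $|U|\ge k/6$ bits are uniform.

#### S1.2.2 Gradient flow has low degree

On $\{0,1\}^U$, let $\|\cdot\|_2$ be the root mean square. Let $\Pi_d$ be the orthogonal projection that removes all polynomials of degree less than $d$.

**Lemma S1.3.** *Under (S3), the output of gradient flow at time $t\ge1$ satisfies, for every integer $d\ge1$,*

$$\|\Pi_dF\|_2\le Cnt^2\exp\Big(-\frac{cd^2}{t+d}\Big).$$

*Proof.* Define $F_z(x)=g(a,b)^\top(A_x+zI)^{-1}\Phi_xy$.

*Real $z\ge1$.* Let $S_z=577(A_{\rm rev}+zI)$. By (S3), the matrix

$$T_x=I-S_z^{-1/2}(A_x+zI)S_z^{-1/2}$$

lies between $0$ and $\frac{576}{577}I$. It is affine in $x$, and

$$(A_x+zI)^{-1}=S_z^{-1/2}\sum_{l\ge0}T_x^l\,S_z^{-1/2}.$$

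The terms with $l\le d-2$ contribute a polynomial of degree less than $d$ to $F_z$. Bounding the other terms with (S1) gives

$$\|\Pi_dF_z\|_2\le\sqrt2\,n\big(\tfrac{576}{577}\big)^{d-1}\le2ne^{-d/577}.\tag{S4}$$

*Complex $z$.* For real $s$ and $\operatorname{Re}\omega>0$,

$$\Big|\frac s{s^2+\omega^2}\Big|=\frac12\Big|\frac1{s+\mathrm i\omega}+\frac1{s-\mathrm i\omega}\Big|\le\frac1{\operatorname{Re}\omega}.$$

The singular value decomposition of $\Phi_x$ thus gives $|F_{\omega^2}|\le\sqrt{2n}/\operatorname{Re}\omega$.

Fix $0<\eta\le\pi/12$. On the strip $\eta\le\operatorname{Re}\zeta\le\pi/2$ we have $\operatorname{Re}\sin\zeta\ge\eta/2$. Hence $\zeta\mapsto\Pi_dF_{\sin^2\zeta}$ is analytic there, with norm at most $2n/\eta$. On the right edge, $\sin^2\zeta$ is real and at least one, so (S4) applies. Hadamard's three-lines theorem gives, with $c_0=1/1154$,

$$\|\Pi_dF_{\sin^2\zeta}\|_2\le\frac{2n}\eta e^{-c_0\eta d}\qquad\text{for }\operatorname{Re}\zeta=2\eta.\tag{S5}$$

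*Finite time.* The hyperbola $\Gamma$ given by $z=\sin^2(2\eta+\mathrm is)$, $s\in\mathbb R$, surrounds $(-\infty,0]$. Taking residues at each eigenvalue of $A_x$ and at zero gives

$$F=\frac1{2\pi\mathrm i}\int_\Gamma e^{tz}F_z\,\frac{dz}z.$$

On $\Gamma$,

$$\operatorname{Re}z=\sin^22\eta-\cos4\eta\,\sinh^2s\le4\eta^2-\frac{s^2}2,\qquad\Big|\frac{dz}z\Big|=2|\cot(2\eta+\mathrm is)|\,ds\le\frac{ds}\eta.$$

Together with (S5), this yields $\|\Pi_dF\|_2\le n\eta^{-2}\exp(4\eta^2t-c_0\eta d)$. Choose $\eta=c_0d/(8(t+d))$. Then $\eta\ge c_0/(16t)$, and the exponent is at most $-c_0^2d^2/(16(t+d))$. □

#### S1.2.3 From low degree to margins and accuracy

The next lemma is due to Aspnes et al. [10]. We include their argument.

**Lemma S1.4.** *If $P$ has degree less than $R$ and no zero on $\{0,1\}^s$, then $|\mathbb E[\chi\operatorname{sign}P]|\le R/\sqrt s$.*

*Proof.* Assume $R\le s$, since otherwise the bound is trivial. Put $h=\lfloor(s-R)/2\rfloor$. Suppose that $\chi P<0$ at fewer than $\sum_{l\le h}\binom sl$ points. Then some nonzero multilinear $Q$ of degree at most $h$ vanishes at all of them, so $\mathbb E[\chi PQ^2]>0$. This is impossible because $PQ^2$ has degree less than $s$.

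The same holds for $-P$. The correlation is therefore at most $\Pr(h<\mathrm{Bin}(s,\frac12)<s-h)$ in magnitude. This event contains at most $R$ values, each of probability at most $1/\sqrt s$. □

**Proof of Theorem 1(a).** When (S3) holds, the conditional expectation of $\chi F$ has magnitude $\|\Pi_{|U|}F\|_2$, which Lemma S1.3 bounds. The failure of (S3) contributes at most $2nte^{-k/72}$. Eq. (S2) and Lemma S1.1 now give the margin bound.

For accuracy, take $\psi(v)=\mathbb E_\xi\operatorname{sign}(v+\sigma\xi)$. This function is odd and $(2/\sigma)$-Lipschitz, and $\mathrm{Acc}_{ij}-\frac12=\frac12\mathbb E\psi(M_{ij})$. We may assume $t\le k^2$, since otherwise the claim is trivial. For a large universal constant $C_1$, put

$$R=\lceil C_1L\rceil,\qquad D=\lceil\sqrt{Rt}\,\rceil+R,\qquad p=\frac R{e^2D}.$$

Condition on an outcome satisfying (S3), and apply a random restriction [cf. 11]. That is, keep each bit of $U$ free independently with probability $p$, and fix the others uniformly. Let $J$ be the set of free bits and $F'$ the restricted function. In terms of the Fourier coefficients $\hat F(S)$,

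$$\mathbb E\|\Pi_RF'\|_2^2=\sum_{S\subseteq U}\hat F(S)^2\Pr(|S\cap J|\ge R)\le\|\Pi_DF\|_2^2+(2nt)^2\binom DRp^R.$$

Here $D^2/(t+D)\ge R/2$ and $\binom DRp^R\le e^{-R}$. By Lemma S1.3, the right side is at most $(\sigma/n)^2$ if $C_1$ is large enough.

Replacing $F'$ by $P=F'-\Pi_RF'$ therefore changes the mean of $\chi\psi(F')$ by at most $2/n$. Lemma S1.4 applies to $P+\sigma\xi$ for almost every $\xi$. Since $\mathbb E(|J|+1)^{-1}\le1/(p|U|)$, we obtain

$$|\mathbb E[\chi\psi(F)]|\le\frac2n+\mathbb E\frac{\sqrt2R}{\sqrt{|J|+1}}\le\frac2n+C\sqrt{\frac{RD}k}\le C\Big(\frac{L^3(t+L)}{k^2}\Big)^{1/4}.$$

The failure of (S3) adds at most $e^{-k/72}\le C/\sqrt k$. Eq. (S2) and Lemma S1.1 complete the proof. □

**Proof of Theorem 1(b).** The singular value decomposition of $\Phi$ gives

$$\|w(\infty)-w(t)\|\le\sqrt{2n/\alpha}\;e^{-\alpha t}.$$

For the margin, apply part (a) at $t=k/\sqrt\alpha$, noting that $t\ge k$. For accuracy, we may assume $k\sqrt\alpha\ge1$. At $t=4L/\alpha$ the displayed difference is then at most $\sigma/n$, so the two accuracies differ by at most $1/n$. Part (a) again gives the claim. □

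### S1.3 The optimal decay rate

We prove the upper bound of Theorem 2. The argument combines correlation reduction by conditioning [cf. 12] with the polynomial approach to banded inverses [13]. Assume $\alpha(g)\ge\alpha$ and $k\ge4$.

**Lemma S1.5.** *Let $\nu=K^{-1}y$, and let $\nu_p\in\mathbb R^2$ be its block for the link $\pi_p\to\pi_{p+1}$. Then $\mathbb E\|\nu_p\|^2\le8/\alpha^3$ for every $p$.*

*Proof.* Add the link $\pi_n\to\pi_1$, and let $\bar\nu$ be the corresponding vector for this cycle. Then $\|\bar\nu\|^2\le2n/\alpha^2$. Invariance of the law of $\pi$ under rotation gives $\mathbb E\|\bar\nu_p\|^2\le2/\alpha^2$ for every $p$. Comparing the two linear systems,

$$\nu=(\bar\nu_p)_{p<n}+K^{-1}\Phi^\top G_{\pi_n\pi_1}\bar\nu_n.$$

The claim follows from $\|K^{-1}\Phi^\top\|\le\alpha^{-1/2}$. □

We now use a different rewiring. Set $\tau_1=\tau_k=\mathrm{id}$ and $\tau_l=\gamma^{x_l}$ for $2\le l\le k-1$. Under $\mathbb E_0$ and $\mathbb E_1$, the vector $x\in\mathbb Z_3^{k-2}$ is uniform subject to $\sum x_l=0$ and $\sum x_l=1$, respectively. We call these vectors admissible.

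Let $V_x$ contain the features of the $3(k-2)$ variable links, ordered by their first items, and let $y'$ contain their targets. Each column of $V_x$ depends on one coordinate of $x$. Let $w_0$ be the minimal norm solution for the remaining, fixed links. Let $Q$ project onto the orthogonal complement of their features, and put $B_x=V_x^\top QV_x$. Block elimination gives

$$F(x)=\langle w_0,g(a,b)\rangle+q_x^\top B_x^{-1}s_x,\qquad q_x=V_x^\top Qg(a,b),\quad s_x=y'-V_x^\top w_0.\tag{S6}$$

The matrix $B_x$ is a Schur complement of the rewired training kernel, so $B_x\succeq\alpha I$. The vector $\nu_x:=B_x^{-1}s_x$ consists of the blocks of $K^{-1}y$ for the variable links. For each admissible $x$, these links occupy fixed positions in a uniform hierarchy. Hence

$$\mathbb E_\pi\|\nu_x\|^2\le24k/\alpha^3,\qquad\|q_x\|^2\le\|B_x\|\le3k.\tag{S7}$$

**Lemma S1.6.** *With probability at least $1-648k^4/n$ over $\pi$, every admissible $x$ satisfies $B_x\preceq(2-\alpha+2/k)I$.*

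*Proof.* We may assume $n\ge648k^4$. The variable links involve $3(k-1)$ items. The other positions form at most four intervals. They therefore contain $N\ge n/4$ vertex-disjoint fixed links $\ell_1,\dots,\ell_N$ at predetermined positions. Let $Q_h$ project onto the orthogonal complement of the features of $\ell_1,\dots,\ell_h$. Then $Q\preceq Q_h$.

There are $9(k-2)$ possible variable links. Let $\ell,\ell'$ be any two that are vertex-disjoint. The sequence $(\ell_1,\dots,\ell_N,\ell,\ell')$ is a uniformly random sequence of disjoint ordered pairs.

The matrix $Q_h-Q_{h+1}$ projects onto the range of $Q_hG_{\ell_{h+1}}$. By (1), it dominates $Q_hG_{\ell_{h+1}}G_{\ell_{h+1}}^\top Q_h$. Exchanging the roles of $\ell_{h+1}$ and $\ell'$, we get

$$\mathbb E\|Q_hG_\ell\|_F^2-\mathbb E\|Q_{h+1}G_\ell\|_F^2\ge\mathbb E\|G_\ell^\top Q_hG_{\ell'}\|_F^2.$$

The left sides sum to at most two. For some deterministic $h<N$, the right side is thus at most $8/n$. The same $h$ works for every choice of $\ell,\ell'$.

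Let $Z$ be the sum of $\|G_\ell^\top Q_hG_{\ell'}\|_F^2$ over all such ordered choices. Then $\mathbb EZ\le648k^2/n$. By Markov's inequality, $Z\le k^{-2}$ with the stated probability.

On this event, put $H=V_x^\top Q_hV_x\succeq B_x\succeq\alpha I$. Let $J$ be the diagonal matrix with sign $(-1)^l$ on layer $l$. The matrix $\frac12(H+JHJ)$ retains only the blocks of $H$ whose layers have equal parity. Distinct links in such layers are vertex-disjoint, so the off-diagonal blocks have total Frobenius norm at most $1/k$. The diagonal blocks are at most $I$ by (1). Therefore

$$B_x\preceq H\preceq(2+2/k)I-JHJ\preceq(2+2/k-\alpha)I.\qquad\square$$

**Proof of the upper bound.** Rescale the Chebyshev polynomial of degree $k-3$ to the interval $[\alpha,2-\alpha+2/k]$, and normalize it so that $T(0)=1$. On this interval,

$$|T|\le2e^{-(k-3)\lambda_k},\qquad\cosh\lambda_k=\frac{1+1/k}{1-\alpha+1/k}.$$

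Since $\lambda_k$ is a smooth function of $1/k\in[0,1]$, we have $\lambda_k\ge\lambda-C_\alpha/k$. Thus $|T|\le C_\alpha e^{-\lambda k}$.

Write $T(v)=1-vP(v)$, where $P$ has degree $k-4$. Then

$$q_x^\top B_x^{-1}s_x=q_x^\top P(B_x)s_x+q_x^\top T(B_x)\nu_x.$$

Expanding the matrix products shows that the first term is a sum of functions of at most $k-3$ coordinates of $x$. Any $k-3$ coordinates are uniform under both conditional laws. For each $\pi$, this term therefore cancels from the difference of the two means. So does the constant term in (S6).

On the event of Lemma S1.6, the second term has magnitude at most $C_\alpha e^{-\lambda k}\|\nu_x\|$. Off that event, which depends only on $\pi$, we use $|q_x^\top B_x^{-1}s_x|\le\sqrt{3k}\,\|\nu_x\|$. Eq. (S7) and the Cauchy–Schwarz inequality give

$$|\mathbb E_0F-\mathbb E_1F|\le C_\alpha\Big(\sqrt k\,e^{-\lambda k}+k\sqrt{k^4/n}\Big).$$

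Lemma S1.1 concludes the proof. □

### S1.4 Representations that attain the rate

We prove the lower bound of Theorem 2. If $k=i$, Eq. (2) shows that $g_\alpha$ has

$$M_{ij}\ge r_i-r_{i+1}\ge e^{-\lambda k}.$$

The case $k=n+1-j$ is symmetric.

Suppose that $k=j-i$. Mark each item independently with probability $\varepsilon=1/(k+2)$. Set $g(a,b)=e_{ab}$ if $a$ or $b$ is marked, and $g(a,b)=g_\alpha(a,b)$ otherwise. Condition (1) holds. Each trial has a private unit with coefficient at least $\sqrt\alpha$, so $\alpha(g)\ge\alpha$.

The learning problem splits into a separate TI problem for each maximal run of unmarked items. By (2), an item with $p$ predecessors and $q$ successors in its run receives the rank

$$\rho(p,q)=\frac{\sinh((q-p)\lambda/2)}{2\sinh(\lambda/2)\cosh((p+q+1)\lambda/2)}.$$

The test output is the difference of the ranks if both items are unmarked, and zero otherwise. The product-to-sum identities give

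$$\rho(p,q)-\rho(p,q-1)=\frac{\cosh((2p+1)\lambda/2)}{2\cosh((p+q+1)\lambda/2)\cosh((p+q)\lambda/2)}\ge\frac{e^{-\lambda q}}4.\tag{S8}$$

Thus $\rho$ increases in $q$ and, by antisymmetry, decreases in $p$.

Condition on $\pi_i$ and $\pi_j$ being unmarked, and let $(p_i,q_i)$ and $(p_j,q_j)$ be their counts. The variables within each of the pairs $(p_i,q_i)$, $(p_j,q_j)$ and $(p_i,q_j)$ are independent. Since $p_j$ stochastically dominates $p_i$, the conditional mean margin is at least

$$\mathbb E\rho(p_i,q_i)-\mathbb E\rho(p_i,q_j)=\sum_{q\ge1}\mathbb E[\rho(p_i,q)-\rho(p_i,q-1)]\,\big(\Pr(q_i\ge q)-\Pr(q_j\ge q)\big).$$

Every term is nonnegative, because $q_i$ stochastically dominates $q_j$. At $q=k$, the first probability is $(1-\varepsilon)^{k-1}$ and the second is at most $(1-\varepsilon)^k$. Using (S8) and removing the conditioning,

$$\mathbb EM_{ij}\ge\varepsilon(1-\varepsilon)^{k+1}\frac{e^{-\lambda k}}4\ge\frac{e^{-\lambda k}}{4e(k+2)}\ge\frac{e^{-\lambda k}}{22k}.$$

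This is an average over markings chosen independently of $\pi$, so some fixed marking attains the bound. □

### S1.5 Memorization at bounded weight norm

**Proof of Theorem 3(a).** Put $\eta=\sqrt{(1-\alpha)/15}$ and $\kappa=\sqrt{2+14\eta^2}$. Number the items in any fixed way, unrelated to the hierarchy. For $a<b$, define

$$g(a,b)=\frac{e_{ab}+2\eta(e_a-e_b)}\kappa,\qquad g(b,a)=-\frac{e_{ab}+\eta(e_a-e_b)-(\eta/n)\,e_{ba}}{\kappa(1-\eta^2/n)}.$$

We have $\kappa^2\|g(a,b)\|^2=1+8\eta^2$ and

$$\kappa^2\|g(b,a)\|^2\le\frac{1+3\eta^2}{1-\eta^2}\le1+6\eta^2.$$

Hence $\|G_{ab}\|_F\le1$, which gives (1).

Let $u=1$ for the link $a\to b$ and $u=-1$ for the link $b\to a$. Write $\Delta=w_a-w_b$. The two training constraints are equivalent to

$$w_{ab}=\kappa u-2\eta\Delta,\qquad w_{ba}=\kappa\eta u-n\Delta.\tag{S9}$$

Setting all item weights to zero therefore fits any set of links, at a cost per link of

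$$\kappa^2(1+\eta^2)\le2(1+15\eta^2)=2(2-\alpha)\le2/\alpha.$$

Now train on a hierarchy. Put $\rho_p=w_{\pi_p}$ and $\delta_p=\rho_p-\rho_{p+1}$. The conjunctive weights of untrained pairs vanish at the minimum. By (S9), the squared norm is

$$\|\rho\|^2+\sum_p\big[(\kappa-2\eta\delta_p)^2+(\kappa\eta-n\delta_p)^2\big]=\|\rho\|^2+\beta\sum_p(\delta_p-\delta_*)^2+\text{const},$$

where $\beta=n^2+4\eta^2$ and $\delta_*=\kappa\eta(n+2)/\beta\ge\kappa\eta/n$.

The unique minimizer solves $\rho_p+\beta(\delta_p-\delta_{p-1})=0$ for $1\le p\le n$, with the convention $\delta_0=\delta_n=\delta_*$. Substitution shows that the solution is $\delta_*r_p$, with $r_p$ as in (2) but with $\lambda$ replaced by $\lambda'=\operatorname{arccosh}(1+\frac1{2\beta})$. Since $\lambda'\le\beta^{-1/2}\le1/n$, we get

$$\delta_p\ge\frac{\kappa\eta}{n\cosh(1/2)}.$$

In either presentation order, the test margin is at least

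$$\frac\eta\kappa(\rho_i-\rho_j)\ge\frac{\eta^2(j-i)}{n\cosh(1/2)}.$$

The claim follows from $15\cosh(1/2)<17$. □

**Proof of Theorem 3(b).** Let $u_{ab}=\pm1$ indicate whether $a$ precedes $b$. The average margin is $\langle w,Z\rangle$, where

$$Z=\frac1{n(n-1)}\sum_{a<b}u_{ab}\big(g(a,b)-g(b,a)\big).$$

By (1), each difference of features has squared norm at most two. The signs are uncorrelated for disjoint pairs, and have correlation $\pm\frac13$ for pairs that share one item. Hence

$$\mathbb E\|Z\|^2\le\frac{1+\frac23(n-2)}{n(n-1)}\le\frac1{n-1}.$$

Since $\|w\|^2\le2(n-1)/\alpha$, the Cauchy–Schwarz inequality gives the claim. □

**Proof of Theorem 3(c).** Put $g^\pm(a,b)=\frac12(g(a,b)\pm g(b,a))$. Left–right symmetry makes every $g^+$ vector orthogonal to every $g^-$ vector. The targets for $g^+$ are zero, so norm minimization makes the same predictions for $g$ as for $g^-$. The representation $g^-$ also satisfies (1).

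Let $H$ be the Gram matrix of the $n-1$ vectors $g^-(\pi_p,\pi_{p+1})$. Every orientation $u\in\{\pm1\}^{n-1}$ of these links can be fitted. Thus $H$ is invertible and $u^\top H^{-1}u\le2n/\alpha$. Averaging over $u$ gives $\operatorname{tr}H^{-1}\le2n/\alpha$, so $H\succeq\frac\alpha{2n}I$.

The nonzero eigenvalues of the training kernel of $g^-$ are twice those of $H$, and hence at least $\alpha/n$. Theorem 1(b), with $\alpha/n$ in place of $\alpha$, completes the proof. □
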